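# Neighbor-Joining on saturated distances: Almost every edge can be wrong, with bootstrap support near one

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal-to-noise analysis by Lacey and Chang indicates that Neighbor-Joining (NJ), given polynomial length sequences from a caterpillar tree, is likely to err in its first step. We determine how much of the tree is lost and what NJ returns in its place. We work in the two-state symmetric model, with $n$ taxa, $L$ sites, and edge lengths in a fixed interval. For every $\varepsilon>0$ there is a $c>0$ such that, if $L\to\infty$ and $L\le e^{cn}$, NJ recovers at most $\varepsilon n$ internal edges of any caterpillar with probability tending to one. This holds however the undefined distances are replaced by values in $[0,cn]$, and the exponential range is optimal up to the value of $c$.

We then consider trees of any shape, with a logarithmic correction for undefined distances. If $L/\ln n\to\infty$ and most distances are saturated in a precise sense, NJ agrees on all but $o(n)$ edges with a nearly exact run of WPGMA clustering on the true distances. Consequently, on caterpillars with uniformly random pendant edge lengths, and for sequences of any polynomial length, almost every internal edge of the NJ tree is false and has bootstrap support near one.

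*Key words:* phylogeny reconstruction, Neighbor-Joining, WPGMA, saturation, sequence lengths, bootstrap

## 1 Introduction

An estimate of a large phylogeny is rarely expected to be perfect. Its users hope that most of its edges are right, and that a measure of support such as the bootstrap [1] will point out the others. A proof that a method makes some mistake leaves both hopes intact. It is therefore useful to know how many mistakes a method makes, and whether resampling reveals them.

For the Neighbor-Joining (NJ) algorithm [2], the basic guarantee is due to Atteson [3]. The whole tree is recovered if every distance is estimated to within half the shortest edge length, which is the case for sequences of length exponential in the diameter. Mihaescu, Levy and Pachter [4] proved a corresponding guarantee for individual edges, and Gascuel and Steel [5] studied a version with random errors. By contrast, fast-converging methods [6, 7] need only polynomial lengths when the edge lengths lie in a fixed interval. Simulations show that they can outperform NJ on trees of large diameter [8].

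The closest earlier work is that of Lacey and Chang [9]. They compare the NJ criterion of a correct pair with that of one incorrect pair, in the first step of the reconstruction of a caterpillar. For polynomial length sequences, they find that the mean of the difference is negligible next to its standard deviation. Under an additional assumption on its distribution, the incorrect pair then wins with probability approaching $\frac12$. This leaves open whether the damage is confined to a few edges. It also suggests that the errors are random, so that the bootstrap might expose them.

We follow the algorithm through almost all of its steps, and find that the failure can be nearly complete in both respects. On a caterpillar, recovering any fixed fraction of the edges takes exponentially many sites, just as recovering all of them does. On a general tree with mostly saturated distances, NJ imitates the clustering method WPGMA [10] applied to the true distances. For generic pendant edge lengths, this error is systematic and the bootstrap reproduces it. We know of no earlier theorem of either kind. Section 2 gives the background, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

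## 2 Background

### 2.1 Trees and distance estimates

Fix $0<f<g$. Throughout, a *tree* has maximum degree 3 and edge lengths in $[f,g]$, and its taxa $1,\dots,n$ are its vertices of degree at most 2. It is *binary* if all taxa are leaves. We write $d_{ij}$ for the path length between taxa $i$ and $j$.

Deleting an edge divides the taxa into two sets, and we call this division a *split* if both sets have at least two taxa. Each tree has $n-3$ splits. Let $\Delta(T,T')$ be the number of splits of $T$ missing from $T'$. This is half the Robinson–Foulds metric.

The data are $L=L_n$ independent sites from the Cavender–Farris model, with $L$ even. The states $\pm1$ are equally likely, and an edge of length $x$ changes the state with probability $\frac12(1-e^{-2x})$. Taxa $i$ and $j$ then have correlation $\theta_{ij}=e^{-2d_{ij}}$. If they differ at a fraction $\hat p_{ij}$ of the sites, put $\hat\theta_{ij}=1-2\hat p_{ij}$ and

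$$\hat d_{ij}=-\tfrac12\ln\hat\theta_{ij}\qquad\text{when }\hat\theta_{ij}>0 .$$

These estimates lie in $[0,\frac12\ln(L/2)]$. The others are undefined and must be corrected. A *standard correction* gives them all one nonrandom value $d^\star$ with $\frac12\ln(L/2)\le d^\star=O(\ln L)$. The choice in [9] is $d^\star=\frac12\ln(L/2)$.

### 2.2 Neighbor-Joining and WPGMA

A *cluster* is a rooted binary tree on a set of taxa. Each cluster $A$ carries a probability vector $w_A$. A single taxon carries its point mass, and the join of disjoint clusters $A$ and $B$ carries $\frac12(w_A+w_B)$. For a matrix $x$ and a vector $z$ indexed by the taxa, write

$$x(A,B)=\sum_{i,j}w_A(i)w_B(j)x_{ij},\qquad z(A)=\sum_i w_A(i)z_i .$$

NJ starts from the partition $P_0$ into single taxa. At time $t$, the partition $P_t$ has $r=n-t$ clusters. While $r\ge4$, NJ joins a pair minimizing

$$Q_t(A,B)=\hat d(A,B)-u_t(A)-u_t(B),\qquad u_t(A)=\frac1{r-2}\sum_{C\in P_t,\ C\ne A}\hat d(A,C). \tag{1}$$

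The $n-3$ clusters so formed give the splits of the output $\hat T$. Ties may be broken in any way. This form of NJ makes the same joins as the usual one; see [11] and [4, Corollary 5].

WPGMA joins the closest pair of clusters. We apply it only to the true distances, and we allow a tolerance. The *separation* of a partition is the minimum of $d(A,B)$ over distinct clusters, or $\infty$ if there is only one. A *$\delta$-run* starts from single taxa and repeatedly joins a pair whose distance exceeds the current separation by at most $\delta$, until one cluster remains. Its output is the resulting unrooted tree. A $0$-run is exact WPGMA.

### 2.3 Caterpillar trees

A *caterpillar* is either a binary tree whose internal vertices form a path, or a path with a taxon at every vertex. The second kind, with equal edge lengths, is the legless caterpillar of [9]. We number the taxa so that the splits are $\{1,\dots,k\}\mid\{k+1,\dots,n\}$. Then

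$$d_{ik}+d_{jl}-d_{ij}-d_{kl}\ge 2f\qquad(i<j<k<l). \tag{2}$$

### 2.4 Method for following the whole run

Suppose a cluster $X$ is built from $k$ members of a partition $P$. Then $w_X$ is a convex combination of their vectors. We call the coefficient of a member its *share*; every share is at least $2^{1-k}$. For disjoint clusters $X$ and $Y$ built from $P$, the share of a pair of members $a\subseteq X$, $b\subseteq Y$ is the product of their shares. For every matrix $x$,

$$x(X,Y)=\sum_{a\subseteq X,\ b\subseteq Y}\operatorname{share}(a,b)\,x(a,b). \tag{3}$$

In particular, joins never decrease the separation. Moreover, if $x(X,Y)$ is close to the minimum of $x$ over pairs of $P$, then so is $x(a,b)$ for every pair with an appreciable share. We use this repeatedly to compare a later join with an earlier partition.

### 2.5 Saturation and the bootstrap

The sampling error of $\hat\theta_{ij}$ for a distant pair is about $L^{-1/2}$. We therefore measure the proportion of unsaturated pairs by

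$$\kappa_n=\frac1{n^2}\sum_{i,j=1}^n\min\{1,\sqrt L\,\theta_{ij}\}.$$

Our saturation condition is

$$L/\ln n\to\infty\qquad\text{and}\qquad \kappa_n(\ln L)^8\to0. \tag{S}$$

It can be checked from the bounds

$$n^{-1}\le\kappa_n\le L^{-1/2}+n^{-2}\,\#\{(i,j):d_{ij}\le\tfrac12\ln L\}. \tag{4}$$

Assume $L/\ln n\to\infty$. On caterpillars, (S) holds whenever $\ln L=o(n^{1/9})$, which includes every polynomial length. In any tree, at most $2^{\rho/f+1}$ taxa lie within distance $\rho$ of a given taxon. Hence (S) holds for all trees when $L\le n^{2f}$.

A bootstrap tree $\hat T^*$ is obtained by drawing $L$ of the observed sites with replacement and applying the same estimator, correction and algorithm. The *support* of a split is the conditional probability, given the data, that $\hat T^*$ contains it.

## 3 Results

### 3.1 An upper bound for the number of correct edges

Our first result is deterministic. It assumes only that most short distances are accurate and that no entry is too large.

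**Theorem 1** *Let $0<\varepsilon\le1$ and $J=\lceil48/\varepsilon\rceil$. There is a $c=c(\varepsilon,f)>0$ with the following property. Let $T$ be a caterpillar with $n\ge100/\varepsilon$ taxa, and let $\hat d$ be any symmetric matrix with zero diagonal and entries in $[0,cn]$. Suppose $|\hat d_{ij}-d_{ij}|\le f/4$ for all but at most $\varepsilon n/24$ of the pairs with $|i-j|<J$. Then NJ applied to $\hat d$ recovers at most $\varepsilon n$ splits of $T$.*

**Corollary 2** *Let $T_n$ be caterpillars, and take $\varepsilon$ and $c$ as in Theorem 1. Suppose $L\to\infty$ and $L\le e^{cn}$. Replace the undefined distances by any values in $[0,cn]$, which may depend on the pair and on all of the data. With probability tending to one, NJ recovers at most $\varepsilon n$ splits of $T_n$. On the other hand, if $L\ge e^{5gn}$, it recovers all of them with probability tending to one.*

In particular, the conclusion of [9] that polynomial lengths are insufficient holds without any distributional assumption. It extends from one wrong edge to all but $\varepsilon n$ edges, and from polynomial to exponential lengths.

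### 3.2 Identification of the tree that NJ estimates

If the terms $u_t(A)$ in (1) were all equal, NJ would join the closest pair. Saturation makes most of them nearly equal at the start. The difficulty is that later clusters are chosen by looking at the same noise, and a few exceptional clusters could disturb many others. We overcome the first problem with an estimate that holds for all sequences of joins at once, and the second by bounding the spread of exceptions.

**Theorem 3** *Let $T_n$ be trees of any shape satisfying (S), and use a standard correction. For every fixed $\delta>0$,*

$$E\Big[\min_W\Delta(\hat T,W)\Big]=o(n),$$

*where $W$ ranges over the outputs of $\delta$-runs on the true distances. The same holds with $\hat T^*$ in place of $\hat T$.*

Since this holds for every sequence of trees, it also applies, by conditioning, to random trees for which (S) holds in probability. Errors of WPGMA thus become errors of NJ on typical trees as well.

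**Corollary 4** *Let $T_n$ be a uniformly random binary tree whose edges all have the same fixed length. Suppose $L/\ln n\to\infty$ and $\ln L=o(n^{1/10})$, and use a standard correction. Then $E\,\Delta(\hat T,T_n)\ge(\frac1{32}-o(1))\,n$.*

### 3.3 Relationship between accuracy and bootstrap support

The tolerance in Theorem 3 allows for near ties among the true distances. It can be removed when the pendant edge lengths are generic.

**Theorem 5** *Let $T_n$ be binary trees with arbitrary topologies and internal edge lengths. Let the pendant edge lengths be independent, with densities on $[f,g]$ bounded by a fixed constant. Assume (S), use a standard correction, and let $W_n$ be a WPGMA tree of the true distances. Then*

$$E\,\Delta(\hat T,W_n)=o(n)\qquad\text{and}\qquad E\,\Delta(\hat T^*,W_n)=o(n).$$

*The average bootstrap support of the splits of $\hat T$ tends to one in probability.*

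Changing the pendant lengths changes $\kappa_n$ by at most a factor $e^{4g}$, so (S) does not depend on them. Combining Theorem 5 with Corollary 2 gives our main example.

**Corollary 6** *Let $T_n$ be binary caterpillars whose pendant edge lengths are independent and uniform on $[f,g]$. Suppose $L/\ln n\to\infty$ and $\ln L=o(n^{1/9})$, and use a standard correction. For every $\eta>0$, with probability tending to one, at least $(1-\eta)n$ of the $n-3$ splits of $\hat T$ are false and have bootstrap support at least $1-\eta$.*

The data in this example do determine the tree. Binary caterpillars have bounded depth in the sense of Erdős, Steel, Székely and Warnow, whose method recovers them with high probability from $O(\ln n)$ sites [6].

## 4 Discussion

Lacey and Chang trace the failure of NJ to the variance of its criterion. On their tree all adjacent pairs are equally distant, and the choice among them is left to the row sums. Our results identify a different cause for the bulk of the errors. The row sums are what allow NJ to dispense with a molecular clock, and saturation removes the information they carry. Under the assumptions of Theorem 5, all but $o(n)$ of the splits are then determined by the true distances. The bootstrap correctly reports that they are reproducible, although in Corollary 6 almost none of them is true. This happens with the correct substitution model and a consistent method.

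The results have limits. They are asymptotic, and the constants in the proofs are far too large to predict error rates at a given $n$. They concern the two-state model. The metric $\Delta$ counts all splits equally, so Theorems 3 and 5 do not describe the $o(n)$ deepest splits of the output. Finally, we have not optimized the power of $\ln L$ in (S). Corollary 2 shows that most edges of a caterpillar remain wrong up to exponential lengths, but we do not know how far beyond $\ln L=o(n^{1/9})$ their support remains high.

## A Proofs

### A.1 The number of correct edges

Define

$$v_t=\sum_{C\in P_t}w_C,\qquad U_t=\frac{\hat d\,v_t}{n-t}.$$

The vector $v_t$ lies in $[0,1]^n$, and its entries sum to $n-t$. If $C$ is the cluster formed at time $t$, then $v_{t+1}=v_t-w_C$. The next lemma is used for Theorems 1 and 3.

**Lemma 7** *Suppose the entries of $\hat d$ lie in $[0,M]$ and $r=n-t\ge4$. Then $|u_t(A)-U_t(A)|\le4M/r$ for $A\in P_t$, and $|U_{t+1}(A)-U_t(A)|\le2M/r$ for every cluster $A$.*

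**Proof of Lemma 7** The two differences are $(2U_t(A)-\hat d(A,A))/(r-2)$ and $(U_t(A)-\hat d(A,C))/(r-1)$. Each of $U_t(A)$, $\hat d(A,A)$ and $\hat d(A,C)$ lies in $[0,M]$. □

**Proof of Theorem 1** Put $M=cn$ and $\gamma=32c/\varepsilon$, and choose $c$ so that

$$2^{J+2}(J+1)\gamma<f. \tag{A.1}$$

We consider only times with $n-t\ge\varepsilon n/4$. Let

$$q_t(A,B)=\hat d(A,B)-U_t(A)-U_t(B).$$

This quantity comes from a matrix, so it obeys (3). By Lemma 7, $|q_t-Q_t|\le\gamma$ on pairs of $P_t$, and $|q_{t+1}-q_t|\le\gamma$ on all pairs of clusters.

Let $\lambda_t$ be the minimum of $q_t$ over distinct clusters of $P_t$. By (3), $\lambda_{t+1}\ge\lambda_t-\gamma$, so $\Lambda_t=\lambda_t+\gamma t$ is nondecreasing. Since $-2M\le\lambda_t\le M$, the total increase of $\Lambda_t$ is at most $3M+\gamma n\le2\gamma n$. The pair $X,Y$ joined at time $t$ has $q_t(X,Y)\le\lambda_t+2\gamma$. Hence, for $t'\le t$,

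$$q_{t'}(X,Y)-\lambda_{t'}\le\Lambda_t-\Lambda_{t'}+2\gamma. \tag{A.2}$$

Suppose more than $\varepsilon n$ true splits are recovered. More than $3\varepsilon n/4$ of them are formed at the times under consideration, and each comes from a cluster that is an initial or a final segment of the taxa. By symmetry, we may assume that more than $3\varepsilon n/8$ initial segments are formed. They are nested.

Divide this chain into *windows* $I_0\subset I_1\subset\dots\subset I_4$ of five successive segments, with the last segment of one window serving as the first of the next. There are at least $3\varepsilon n/32-1\ge\varepsilon n/12$ windows, and their sets $I_4\setminus I_0$ are disjoint. Discard each window for which this set contains one of the exceptional pairs. At least $\varepsilon n/24$ windows remain.

In a given window, let $t_k$ be the time of the join that forms $I_k$. The quantities

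$$\frac{|I_4\setminus I_0|}{n}+\frac{\Lambda_{t_4}-\Lambda_{t_0}}{2\gamma n}$$

sum to at most 2 over the windows. Some remaining window therefore has $|I_4\setminus I_0|\le J$ and $\Lambda_{t_4}-\Lambda_{t_0}\le2\gamma J$.

Fix this window and put $t'=t_0+1$. Each $I_k$ is a union of members of $P_{t'}$, and $I_4$ consists of at most $J+1$ of them. For $k=1,\dots,4$, choose $B_k\in P_{t'}$ inside $I_k\setminus I_{k-1}$. Any two of these, $B_k$ and $B_l$, are first united by a join of some $X\supseteq B_k$ and $Y\supseteq B_l$ at a time in $[t',t_4]$. The pair $(B_k,B_l)$ has share at least $2^{-J}$ in that join. All pairs of $P_{t'}$ have $q_{t'}\ge\lambda_{t'}$, so (3) and (A.2) give

$$0\le q_{t'}(B_k,B_l)-\lambda_{t'}\le2^{J+1}(J+1)\gamma .$$

In the following combination the terms $U_{t'}$ and $\lambda_{t'}$ cancel, so (A.1) yields

$$\hat d(B_1,B_3)+\hat d(B_2,B_4)-\hat d(B_1,B_2)-\hat d(B_3,B_4)<f .$$

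However, $B_1,\dots,B_4$ lie in this order along the caterpillar, and all distances among their taxa are accurate to within $f/4$. Averaging (2) shows that the left side is at least $2f-4(f/4)=f$, a contradiction. □

**Proof of Corollary 2** Hoeffding's inequality gives $P(|\hat\theta_{ij}-\theta_{ij}|>x)\le2e^{-Lx^2/2}$. A pair with $|i-j|<J$ has $d_{ij}\le(J+1)g$, so its error exceeds $f/4$ with probability $o(1)$, uniformly over such pairs. By Markov's inequality, with probability tending to one there are at most $\varepsilon n/24$ exceptional pairs. All entries lie in $[0,cn]$, so Theorem 1 applies.

If $L\ge e^{5gn}$, we use $\theta_{ij}\ge e^{-2gn}$ and a union bound. With probability tending to one, all estimates are defined and have error less than $f/2$. Atteson's theorem [3] then gives the true tree. For a path, first attach a pendant edge of length $f$ at each interior taxon and add the corresponding amounts to $\hat d$. This does not change the joins [4, Lemma 4]. □

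### A.2 The reduction to WPGMA

Lemmas 8, 9 and 10 prepare for the proof of Theorem 3.

We treat the data and a bootstrap replicate together, by giving site $\ell$ an integer multiplicity $m_\ell\ge0$ with $\sum m_\ell=L$. Call the multiplicities *regular* if $\max m_\ell\le\ln L$, $\sum m_\ell^2\le3L$, and at least $L/4$ of them equal 1. The original data have regular multiplicities.

Bootstrap multiplicities are independent of the data and are regular with probability tending to one. Indeed, $P(\max m_\ell\ge k)\le L/k!$, while $L^{-1}\sum m_\ell^2\to2$ and the proportion of ones tends to $e^{-1}$ in probability. It therefore suffices to consider fixed regular multiplicities.

**Lemma 8** *Assume (S), a standard correction, and regular multiplicities. There are numbers $\mu=\mu_n$ such that, with*

$$e_i=\frac1n\max_t\big|(\hat d\,v_t)_i-\mu(n-t)\big|,$$

*both $\max_{i,j}|\hat\theta_{ij}-\theta_{ij}|$ and $n^{-1}\sum_ie_i$ tend to zero in probability.*

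**Proof of Lemma 8** Hoeffding's inequality now gives $P(|\hat\theta_{ij}-\theta_{ij}|>x)\le2e^{-Lx^2/6}$. A union bound proves the first assertion.

Put $M=d^\star$. Then $M\to\infty$, and $M=o(n)$ by (S) and (4). For $x\in\{\pm1\}^L$, let $Y(x)=\sum_\ell m_\ell\mathbf 1\{x_\ell=-1\}$. If $S_i$ is the sequence of taxon $i$, then $\hat d_{ij}=\psi(Y(S_iS_j))$, where the product is coordinatewise and $\psi:\{0,\dots,L\}\to[0,M]$ is nondecreasing. Let $\mu$ be the mean of $\psi(Y(x))$ for uniform $x$, and set

$$F(x)=\psi(Y(x))-\mu,\qquad \xi_{ij}=F(S_iS_j)=\hat d_{ij}-\mu .$$

We bound the operator norm of $\xi$ by counting four-cycles, as in the theory of quasi-random graphs [12]:

$$\|\xi\|^4\le\operatorname{tr}\xi^4=\sum_{i,j,k,l}\xi_{ij}\xi_{jk}\xi_{kl}\xi_{li}. \tag{A.3}$$

First suppose that the four sequences in a term are independent and uniform. Expand $F(x)=\sum_IF_I\prod_{\ell\in I}x_\ell$, where $F_\emptyset=0$. The term then has expectation

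$$E_0=\sum_IF_I^4\le M^2\max_IF_I^2 .$$

Take $\ell\in I$, and let $Y'$ be $Y$ without its $\ell$th summand. Since $\psi$ is monotone, telescoping gives

$$|F_I|\le\tfrac12E\big[\psi(Y'+m_\ell)-\psi(Y')\big]\le\tfrac12m_\ell M\max_yP(Y'=y).$$

The variable $Y'$ has an independent symmetric binomial summand with at least $L/4-1$ trials. The last maximum is therefore $O(L^{-1/2})$, and $E_0=O(M^4(\ln L)^2/L)$.

Now consider four distinct taxa in the tree, and let $\vartheta$ be the largest of their six correlations. At one site, the odd moments of their states vanish. The fourth moment is the product of the correlations along two edge-disjoint paths, so it is at most $\vartheta$. The $\chi^2$ divergence of the site pattern from the uniform law is thus at most $7\vartheta^2$, and so is the Kullback–Leibler divergence. By Pinsker's inequality, the four sequences are within total variation distance $2\sqrt L\,\vartheta$ of independent uniform sequences. Hence

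$$E[\xi_{ij}\xi_{jk}\xi_{kl}\xi_{li}]\le E_0+2M^4\min\{1,2\sqrt L\,\vartheta\}.$$

This is also true when an index is repeated, since then $\vartheta=1$. Summing in (A.3) gives $E\|\xi\|^4\le n^4(E_0+24M^4\kappa_n)$. By (S), it follows that

$$M\|\xi\|/n\to0\quad\text{in probability}. \tag{A.4}$$

We have $ne_i=\max_t|(\xi v_t)_i|$. Whatever joins are made, $\|\xi v_t\|_1\le n\|\xi\|$, and each coordinate of $\xi v_t$ changes by at most $M$ per step. Fix $\eta>0$ and round each time down to a multiple of $\lceil\eta n/M\rceil$. There are at most $M/\eta+1$ rounded times, so

$$\frac1n\sum_ie_i\le\Big(\frac M\eta+1\Big)\frac{\|\xi\|}n+\eta+\frac Mn .$$

The second assertion follows from (A.4), since $\eta$ is arbitrary. □

**Lemma 9** *Let $P$ be a partition into clusters, let $\rho>0$, and put $N=N(\rho)=\lceil2^{2\rho/f+1}\rceil$. Call members $a,b$ of $P$ close if $d(a,b)\le\rho$.*

*(i) Each member is close to at most $N$ others.*

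*(ii) Suppose a sequence of joins is applied to $P$, and in each join the pairs that are not close have total share less than $2^{-2N}$. Then every resulting cluster consists of at most $N+1$ members of $P$.*

**Proof of Lemma 9** Each member close to $a$ contains a taxon $j$ with $d(a,j)\le\rho$. Any two such taxa are within distance $2\rho$ of each other, so there are at most $N$ of them. This proves (i).

For (ii), we show by induction that the members of each cluster are pairwise close, so that by (i) there are at most $N+1$ of them. When two such clusters are joined, every pair across the join has share at least $2^{-2N}$. By hypothesis, every such pair is close. □

The *height* of the join $C$ of $A$ and $B$ is $h(C)=d(A,B)$. Since $d(C,C)=\frac14d(A,A)+\frac14d(B,B)+\frac12h(C)$, induction gives

$$d(C,C)\le\text{the largest height of a join within }C. \tag{A.5}$$

**Lemma 10** *For every $\varepsilon>0$ there is an $H=H(\varepsilon,g)\ge1$ with the following property. If $n\ge4/\varepsilon$ and $\delta\le1$, then every partition with separation at least $H$ in a $\delta$-run has at most $\varepsilon n$ clusters.*

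**Proof of Lemma 10** For $x\ge1$, let $r(x)$ be the number of clusters at the first time the separation is at least $x$. All earlier joins have height at most $x+1$. By (A.5), each cluster $C$ at that time contains a taxon $c_C$ with $d(C,c_C)\le x+1$.

Consider those clusters that are still present when the separation first reaches $5x$. Their taxa $c_C$ are at pairwise distance at least $5x-2(x+1)\ge x$. If there are at least two, the open balls of radius $x/2$ around these taxa are disjoint, and each covers a length at least $x/2$ of the tree. The tree has total length at most $2gn$, so there are at most $4gn/x+1$ such clusters.

Every other cluster at the later time contains at least two of the earlier clusters. Hence $r(5x)\le r(x)/2+4gn/x+1$. Iterating from $x=1$ gives $r(5^k)\le(1+14g)2^{-k}n+2$. Take $H=5^k$ with $k$ large. □

**Proof of Theorem 3** By Lemma 8, there is a sequence $\eta_n\to0$ that bounds both quantities in that lemma with probability tending to one. We argue deterministically, along any sequence of outcomes obeying these bounds. Assume $\delta\le1$ and fix $0<\varepsilon<1$. It suffices to find a $\delta$-run whose output has $(1-\varepsilon)n-o(n)$ splits in common with $\hat T$.

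*Constants.* Take $H$ from Lemma 10. We use Lemma 9 with $\rho=H+1$ and $N=N(H+1)$. Choose an integer $K$ so that $\alpha=H/K$ satisfies $7\alpha\le\delta$ and $9\alpha\le2^{-4N}$. Put $s=(N+1)^K$. None of these numbers depends on $n$.

Let $\tau$ be the first time at which NJ has at most $\varepsilon n$ clusters, and put $z_i=e_i/\varepsilon+4M/(\varepsilon n)$. By Lemma 7,

$$\sum_iz_i=o(n),\qquad |u_t(A)-\mu|\le z(A)\quad(t<\tau,\ A\in P_t). \tag{A.6}$$

For large $n$, all disjoint clusters $A,B$ with at most $s$ taxa each satisfy

$$\big|\min\{\hat d(A,B),H+1\}-\min\{d(A,B),H+1\}\big|\le\alpha. \tag{A.7}$$

To see this, let $R=4^s(H+2)$. Since $\eta_n\to0$ and $d^\star\to\infty$, for large $n$ every pair with $d_{ij}\le R$ has error at most $\alpha$, and every other pair has $\hat d_{ij}\ge R-1$. If all pairs between $A$ and $B$ are of the first kind, (A.7) follows by averaging. Otherwise a pair of the second kind has weight at least $4^{-s}$, and both minima equal $H+1$.

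*The induction.* For $k=0,1,\dots$, we construct a time $t_k\le\tau$ and a partial $\delta$-run, ending in a partition $V_k$, such that:

(a) the clusters common to $P_{t_k}$ and $V_k$ cover all but $o(n)$ taxa;

(b) each cluster of $V_k$ has at most $(N+1)^k$ taxa;

(c) if $t_k<\tau$, the separation of $V_k$ is at least $k\alpha$.

Common clusters are required to agree as rooted trees. We start with $t_0=0$ and $V_0=P_0$, and stop when $t_k=\tau$ or $k=K$. At that point one of the two partitions has at most $\varepsilon n$ clusters, by the definition of $\tau$ or by Lemma 10. By (a), the common clusters then contain at least $(1-\varepsilon)n-o(n)$ joins. Completing the run by exact WPGMA proves the theorem.

For the inductive step, suppose $k<K$ and $t_k<\tau$, and put $x=k\alpha$. Let $t_{k+1}$ be the first time $t\ge t_k$ at which either $t=\tau$ or all current pairs have $Q_t+2\mu\ge x+4\alpha$. We examine the NJ joins at times in $[t_k,t_{k+1})$, with shares taken relative to $P_{t_k}$.

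Call a member of $P_{t_k}$ *good* if it belongs to $V_k$ and all its taxa have $z_i\le\alpha$. Let $Z$ be the set of taxa outside the good members. By (a), (b) and (A.6), $|Z|=o(n)$. Call a cluster *clean* if it is disjoint from $Z$. Call a join of $A$ and $B$ *light* if

$$z(A),\,z(B)\le\alpha\qquad\text{and}\qquad w_A(Z),\,w_B(Z)\le\alpha/H .$$

Every join of two clean clusters is light. A join of $A$ and $B$ lowers the nonnegative quantity $v_t\cdot z$ by $\frac12(z(A)+z(B))$, and the same is true with the indicator of $Z$ in place of $z$. Both quantities are $o(n)$ at time 0. Thus only $o(n)$ joins are not light.

*Light joins.* By (A.6), a light join has $\hat d(A,B)<x+6\alpha$. Its pairs of good members have total share at least $1-2\alpha/H$. By (c) and (A.7), each such pair has $\hat d\ge x-\alpha$, and each one that is not close has $\hat d\ge x-\alpha+1$. Let $p$ be the total share of the good pairs that are not close. Since $\hat d\ge0$ and $x\le H$, identity (3) gives $\hat d(A,B)\ge x-3\alpha+p$. Therefore

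$$p<9\alpha\le2^{-4N}. \tag{A.8}$$

By Lemma 9(ii), every clean cluster consists of at most $N+1$ good members. In particular, it has at most $s$ taxa.

*Exceptions do not spread.* Call a join of an unclean cluster with a clean one an *absorption*. There are at most $|Z|$ unclean members of $P_{t_k}$, and hence at most $|Z|$ joins of two unclean clusters. The absorptions therefore fall into at most $2|Z|$ chains $X_0\subset X_1\subset\cdots$, where $X_j$ is the join of $X_{j-1}$ with a clean cluster $B_j$.

We claim that the $j$th absorption of a chain is not light when $j\ge N+2$. Each of $B_{j-1},\dots,B_{j-N-1}$ contains a good member with share at least $2^{-2N-1}$ in $X_{j-1}$. Any good member $b$ of $B_j$ has share at least $2^{-N}$ in $B_j$. The resulting $N+1$ pairs each have share at least $2^{-3N-1}\ge2^{-4N}$. If the join were light, (A.8) would make $b$ close to $N+1$ other members, contrary to Lemma 9(i).

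Hence there are at most $2(N+1)|Z|+o(n)=o(n)$ absorptions, and each absorbs at most $s$ taxa. The unclean clusters of $P_{t_{k+1}}$ therefore cover a set $Z'$ of $o(n)$ taxa.

*Extending the run.* Starting from $V_k$, perform NJ's joins of two clean clusters, in order. By (A.7), each has $d(A,B)<x+7\alpha$, while the separation is always at least $x$. So these are valid steps of a $\delta$-run. The resulting partition consists of the clean clusters of $P_{t_{k+1}}$ and of clusters inside $Z'$. If $t_{k+1}=\tau$, take it as $V_{k+1}$; then (a)–(c) hold.

If $t_{k+1}<\tau$, go on joining pairs at true distance less than $x+\alpha$ until none is left, and call the result $V_{k+1}$. These steps are also valid, and (c) holds. In each of them, by (3), the pairs of members of $V_k$ that are not close have total share less than $\alpha$. Lemma 9(ii), applied to all the joins made from $V_k$, gives (b).

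Finally, two clean clusters of $P_{t_{k+1}}$ have $\hat d\ge x+2\alpha$, by (A.6) and the definition of $t_{k+1}$. By (A.7) they have $d\ge x+\alpha$, so no additional step joins two of them. Every cluster formed by an additional step therefore meets $Z'$. The clusters of $V_{k+1}$ that meet $Z'$ cover at most $s|Z'|=o(n)$ taxa, and all the others belong to $P_{t_{k+1}}$. This proves (a). □

**Proof of Corollary 4** We first check (S). A binary tree with exactly $j$ internal vertices between two given leaves corresponds to an ordered forest of $j$ rooted binary trees on the other $m=n-2$ leaves. By the standard count of such forests [13], there are

$$a_j=\frac{j\,(2m-j-1)!}{(m-j)!\,2^{m-j}}$$

of them. The ratio $a_j/j$ is nonincreasing, and $j=1$ has probability $1/(2n-5)$. So the value $j$ has probability at most $j/(2n-5)$. By (4), $E\kappa_n\le L^{-1/2}+O((\ln L)^2/n)$, and (S) holds in probability.

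Let $a$ be the edge length, and take $\delta=a/4$. Consider a pendant subtree of shape $((((1,2),3),4),5)$. A $\delta$-run cannot form all four of its clades. To do so, it would have to join $((1,2),3)$ to taxon 4 at distance $3.5a$, while taxa 4 and 5 are available at distance $3a$.

The output therefore misses one of these four splits, unless the run forms the complement of one of the clades. For $n>10$, distinct subtrees of this shape are disjoint. Complements arising from two of them would overlap without being nested, so this exception applies to at most one subtree. The expected number of such subtrees is

$$60\binom n5\frac{(2n-13)!!}{(2n-5)!!}=\Big(\frac1{32}+o(1)\Big)n .$$

Theorem 3 and the triangle inequality complete the proof. □

### A.3 Stability and bootstrap support

The last lemma is needed for Theorem 5. Its use of decreasing chains follows a familiar argument for random greedy algorithms; see Nguyen and Onak [14].

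**Lemma 11** *Let the pendant edge lengths be as in Theorem 5. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all large $n$,*

$$E\Big[\max_{W,W'}\Delta(W,W')\Big]\le2\varepsilon n,$$

*where $W$ and $W'$ range over the outputs of $\delta$-runs.*

**Proof of Lemma 11** Take $H$ from Lemma 10, and put $N=N(H+3)$ and $\delta_0=2^{-2N-1}$. We will choose $\delta\le\delta_0$. Since the separation never decreases,

$$h(C')\le h(C)+\delta\quad\text{if a $\delta$-run forms $C'$ no later than $C$.} \tag{A.9}$$

*Low clusters are local.* Say that a run is in stage $k$ while its separation lies in $[k\delta_0,(k+1)\delta_0)$. A join in that stage has height less than $(k+2)\delta_0$. Suppose $k\delta_0\le H+2$, and take shares relative to the partition at the start of the stage. By (3), pairs at distance greater than $H+3$ have total share less than $2\delta_0=2^{-2N}$. By Lemma 9(ii), the stage multiplies the largest cluster size by at most $N+1$.

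So every cluster of height at most $H+2$ in the run has at most $s$ taxa, where $s$ does not depend on $n$ or $\delta$. By (A.5) and (A.9), any two of its taxa are within distance $4^s(H+3)$.

Call a cluster a *candidate* if it has between 2 and $s$ taxa, any two of which are at most $4^s(H+3)/f$ edges apart. This definition does not involve the edge lengths. Two candidates are *adjacent* if they share a taxon. Each is adjacent to at most $D$ candidates, itself included, for a constant $D$. Hence there are at most $Dn$ candidates.

The height of a candidate is an affine function of the pendant lengths. The coefficient is at least $2^{-s}$ for each of its own taxa, and zero for all others. Thus each height has a density bounded by a constant $\beta$, and disjoint candidates have independent heights.

A *near tie* is a pair of adjacent candidates, with different sets of taxa, whose heights differ by at most $2\delta$. For a given pair, choose a taxon in exactly one of the two and condition on all other pendant lengths. This shows that the pair is a near tie with probability at most $4\beta\delta$.

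*Disagreements lead downward.* Fix two $\delta$-runs. Call a cluster *disputed* if exactly one run forms it. Call it *minimal* if, in addition, its two children occur in both runs. Every disputed cluster contains a minimal one.

Let $C$ be minimal, with children $A$ and $B$. Suppose that $h(C)\le H+1$ and that $C$ is in no near tie. In the run that does not form $C$, consider the first join that has $A$ or $B$ as one of its two clusters. Say it joins $A$ to $X$ and forms $C'$. At that time $B$ is present, or is yet to be built from current clusters. Therefore $X$ is disjoint from $B$, and by (3) the separation is at most $d(A,B)$.

It follows that $h(C')\le h(C)+\delta$. So $C'$ is a disputed candidate adjacent to $C$, with a different set of taxa. As there is no near tie, $h(C')<h(C)-2\delta$. By (A.9), a minimal cluster $C''$ within $C'$ has $h(C'')<h(C)$. It is at most two steps from $C$ in the adjacency graph.

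Repeating this argument shows that, for any integer $\ell\ge1$, every minimal $C$ with $h(C)\le H+1$ satisfies one of the following:

1. Some candidate within $2\ell$ steps of $C$ is in a near tie.
2. There are candidates $C=C_1,\dots,C_\ell$, each within two steps of the previous one, with $H+1\ge h(C_1)>\dots>h(C_\ell)$.

Both events depend only on the edge lengths, and not on the two runs.

*Counting.* For a fixed candidate $C$, the first event has probability at most $4\beta\delta D^{2\ell+1}$. For the second, take $\ell=jD$. There are at most $D^{2\ell}$ sequences to consider. Any $\ell$ distinct candidates include $j$ pairwise disjoint ones, whose heights are independent. These heights lie in $[0,H+1]$ in a prescribed order with probability at most $(\beta(H+1))^j/j!$. The second event thus has probability at most

$$D^{2jD}(\beta(H+1))^j/j!,$$

which tends to zero as $j\to\infty$. Choose $j$, and then $\delta$, so that the two bounds sum to at most $\varepsilon/D^2$. The expected number of candidates adjacent to one for which either event occurs is then at most $\varepsilon n$.

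A disputed cluster formed before the separation reaches $H$ has height at most $H+\delta$. It contains a minimal cluster of height at most $H+2\delta\le H+1$, so it is among the candidates just counted. By Lemma 10, each run makes at most $\varepsilon n$ later joins. □

**Proof of Theorem 5** Given $\varepsilon>0$, choose $\delta$ by Lemma 11. Exact WPGMA is a $\delta$-run. Theorem 3, Lemma 11 and the triangle inequality therefore give $E\,\Delta(\hat T,W_n)\le2\varepsilon n+o(n)$, and likewise for $\hat T^*$. Since $\varepsilon$ is arbitrary, both expectations are $o(n)$. Summing over the splits $\sigma$ of $\hat T$,

$$E\sum_{\sigma}\big(1-\operatorname{support}(\sigma)\big)=E\,\Delta(\hat T,\hat T^*)=o(n). \tag{A.10}$$

This proves the assertion about average support. □

**Proof of Corollary 6** Condition (S) holds by (4). By (A.10), the expected number of splits of $\hat T$ with support below $1-\eta$ is $o(n)$. Since $\ln L$ and $d^\star$ are $o(n)$, Corollary 2 applies for every $\varepsilon>0$, uniformly in the pendant lengths. So the expected number of true splits in $\hat T$ is also $o(n)$. Markov's inequality gives the result. □
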